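\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}_{*}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
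\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The learning exponent for consumption and investment\\
in stochastic volatility markets with unknown parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Black--Scholes market with a positive interest rate, whose volatility is a
function of an independent Ornstein--Uhlenbeck factor. This function is bounded, is bounded
away from zero and has a bounded continuous derivative. The stock appreciation rate $\mu$ and
the factor drift $\alpha<0$ are unknown and lie in compact intervals. An investor with utility
$x^\gamma$, $0<\gamma<1$, observes the market on $[0,T_0]$, $T_0\ge1$, and then consumes and
invests on $[T_0,T]$ while the observations continue. We show that the best fraction of the
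informed value which can be secured, in a minimax sense, has the order $(T_0/T)^{\gamma\kappa}$.
We also find its exact asymptotics as $T_0\to\infty$, uniformly in $T$. The exponent $\kappa$ is
expressed through a principal eigenvalue. It has the classical value $1/2$ for constant
volatility. It is strictly smaller whenever the volatility is not constant and $\mu$ differs
from the interest rate, although the law of the factor does not depend on $\mu$. Knowing $\alpha$
can reduce it further, although the optimal portfolio does not depend on $\alpha$.
\end{abstract}

\noindent{\bf Key words.} Optimal consumption and investment, stochastic volatility,
unknown drift, minimax efficiency, penalized likelihood, principal eigenvalue.

\smallskip
\noindent{\bf AMS subject classifications.} 91G10, 93E20, 93E35, 62M05, 62C20.

\section{Introduction}\label{sec:In}

We consider Merton's consumption and investment problem \cite{Me} with the utility function
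$x^\gamma$, $0<\gamma<1$, in a market whose volatility is driven by an independent
Ornstein--Uhlenbeck factor. When the coefficients are known, problems of this type are solved
by dynamic programming (see, e.g., \cite{Za} and \cite{BP13}).

Berdjane and Pergamenshchikov \cite{BP} treat the case where the stock appreciation rate $\mu$
and the factor drift $\alpha$ are unknown. They estimate both parameters on $[0,T_0]$, insert the
estimates into the optimal strategy on $[T_0,T]$, and bound the loss by an explicit level $\delta$.
This level has the order $T_0^{-\gamma/2}$ for fixed $T-T_0$, and it grows at least exponentially
in $T-T_0$. Their model has two features which suggest a question. The law of the factor does not
involve $\mu$, and the optimal portfolio does not involve $\alpha$. Does the factor, or the knowledge
of its drift, then have any influence on the long-run cost of not knowing $\mu$?

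The known results point to a negative answer. Let us measure the cost by the factor by which the
initial endowment must be multiplied to make up for the missing information. For one unknown
parameter this factor is classically of the order $\sqrt T$. This is so for a Bayesian investor with
logarithmic utility (\cite{BW}, \cite{LM}), and for universal portfolios (\cite{Co}, \cite{Ja},
\cite{OC}). In the presence of side information, the bound of \cite{CO} again has one factor
$\sqrt T$ for each degree of freedom. These results are forms of the $\frac12\ln T$ law of universal
coding (\cite{Ri}, \cite{CB}). Power utility corresponds to R\'enyi divergence \cite{BLP}, and Yagli,
Altu\u{g} and Verd\'u \cite{YAV} showed for memoryless sources that the order of the divergence
(larger than one) affects only the constant term of the minimax redundancy. The Bayesian problem
with power utility is solved in \cite{KZ}, but for $0<\gamma<1$ and long horizons it is dominated by
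the most favorable drift \cite{BG}. It therefore does not describe what can be secured for all
parameter values at once.

We show that the answer is positive. We allow the investor to go on learning after $T_0$, and we call
efficiency the expected ratio of the value of a strategy to the informed value. Under the conditions
of Section~\ref{sec:Mm} (a bounded nondegenerate smooth volatility, an interest rate $r>0$, a compact
parameter rectangle and $T_0\ge1$), we find an explicit function $\cE^*_T$ of the parameters and of
$T/T_0$ with two properties. One strategy has efficiency at least $\cE^*_T$ at every parameter value,
and no strategy does better on average over the parameters. Both statements hold up to a bounded
factor which tends to one as $T_0\to\infty$, uniformly in $T$. The corresponding endowment factor has
the order $(T/T_0)^\kappa$, where
\begin{equation}\label{In.1}
\kappa=\frac12\cdot\frac{\Lambda_s}{\Lambda_s+2\gamma s\,b},\qquad
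b=\begin{cases}\Lambda_{ss}&\text{if $\alpha$ is known,}\\
\Lambda_{ss}-\Lambda_{s\eta}^2/\Lambda_{\eta\eta}&\text{if $\alpha$ is unknown.}\end{cases}
\end{equation}
Here $\Lambda(s,\eta)$ is the principal eigenvalue of a Schr\"odinger operator, $s$ is proportional
to $(\mu-r)^2$, and $\eta$ is proportional to $\alpha^2$. For every nonconstant volatility and every
$\mu\ne r$ we have $\kappa<1/2$. There are markets where $\kappa$ is arbitrarily close to $0$ if
$\alpha$ is known and arbitrarily close to $1/2$ if it is not. For comparison, the strategy of \cite{BP}
needs an endowment factor of order at least $(T/T_0)^{1/(2\gamma)}$.

The reason is the following. Over a long horizon the expected utility is carried by paths on which the
volatility is unusually low, to a degree that depends on $(\mu-r)^2$. Under the measure which weights
the paths by their utility, the law of the factor therefore depends on $\mu$, and the factor carries
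Fisher information about $\mu$. An unknown $\alpha$ absorbs a part of this information. The effect
concerns expected utility and not typical paths: conditionally on the path of the factor, the
exponent $1/2$ cannot be improved.

The change of measure by a principal eigenfunction is a standard tool of long-run analysis (see
\cite{HS}, and the myopic probability of \cite{GR}). Our upper bound uses a mixture over the parameters
and the Laplace method, as in \cite{CB}. Our strategy maximizes the likelihood penalized by the growth
rate of the value. The idea of biasing the likelihood by the optimal value is due to Kumar and Becker
\cite{KB}, whose bias is sublinear in time and has the opposite sign. Estimates which depend on the cost
also appear in Whittle's risk-sensitive certainty equivalence principle \cite{Wh}.

Sections~\ref{sec:Mm} and \ref{sec:Kn} describe the model and recall the solution for known parameters.
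Section~\ref{sec:Df} collects the definitions, and Section~\ref{sec:Un} gives the strategy and the main
theorem. The three steps of its proof occupy Sections~\ref{sec:Co}--\ref{sec:Lo}. In
Section~\ref{sec:Ex} we study the exponent and make the comparisons mentioned above. The spectral and
ergodic estimates are proved in the Appendix.

\section{Market model}\label{sec:Mm}

The market consists of a bond $S_0$ and a stock $S$, and the volatility of the stock depends on a
factor $Y$:
\begin{equation}\label{Mm.1}
\d S_0(t)=rS_0(t)\,\d t,\qquad
\d S(t)=S(t)\big(\mu\,\d t+\sigma(Y_t)\,\d W_t\big),\qquad
\d Y_t=\alpha Y_t\,\d t+\beta\,\d U_t .
\end{equation}
Here $W$ and $U$ are independent Wiener processes, $Y_0$ is nonrandom and $\alpha<0$. The constants
$r>0$, $\beta>0$ and the function $\sigma$ are known. We assume that $\sigma$ is continuously
differentiable, that $\sigma$ and $\sigma'$ are bounded, and that $\inf\sigma>0$. The filtration
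$(\cF_t)_{0\le t\le T}$ is the augmented filtration of the observations $(S,Y)$. Throughout,
$0<\gamma<1$ and $1\le T_0<T$. We set
$$
\nu=\gamma(1-\gamma),\qquad f=\sigma^{-2},\qquad
p=\frac{\mu-r}{1-\gamma},\qquad s=\frac{\nu p^2}{2},\qquad \eta=\frac{\alpha^2}{2\beta^2}.
$$
We treat two cases together, according to the number $d$ of unknown parameters.
\begin{itemize}
\item If $d=2$, both $\mu$ and $\alpha$ are unknown. The parameter is $\xi=(p,\eta)$, and it belongs to
$\Xi=[p_1,p_2]\times[\eta_1,\eta_2]$, where $p_1<p_2$ and $0<\eta_1<\eta_2$.
\item If $d=1$, then $\alpha$ is known, $\xi=p$ and $\Xi=[p_1,p_2]$. In this case every vector or matrix
indexed by the coordinates of $\xi$ is replaced by its first entry.
\end{itemize}
We fix a set $\Xi^+$ of the same form which contains $\Xi$ in its interior. The law of the observations
is denoted by $\P_\xi$, and $\P^0$ is their law for $\mu=r$, $\alpha=0$. All these laws are equivalent on
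$\cF_T$. The letter $C$ denotes positive constants which depend only on
$\gamma,r,\beta,\sigma,Y_0,\Xi,\Xi^+$ (and on $\alpha$ if $d=1$). The same holds for the constants in
$O(\cdot)$. We will use the statistics
$$
Z_t=\int_0^t f(Y_u)\Big(\frac{\d S(u)}{S(u)}-r\,\d u\Big),\qquad
A_t=\int_0^t f(Y_u)\,\d u,\qquad B_t=\int_0^tY_u^2\,\d u .
$$

A strategy is a progressively measurable process $\vartheta=(v_t,c_t)_{T_0\le t\le T}$ such that
$c_t\ge0$ and $\int_{T_0}^T(v_t^2+c_t)\,\d t<\infty$ a.s. The set of strategies is denoted by $\cV$. The
investor holds the fraction $v_tf(Y_t)$ of the wealth $X_t$ in the stock and consumes at the rate
$c_tX_t$. If $X_{T_0}=x>0$, then
$$
X_t=x\,e^{r(t-T_0)-\int_{T_0}^tc_u\d u}\,V_t,\qquad
V_t=\exp\Big(\int_{T_0}^tv_u\,\d Z_u-\frac12\int_{T_0}^tv_u^2\,\d A_u\Big).
$$
Let $\m$ be the Lebesgue measure on $[T_0,T)$ plus the unit mass at $T$. We associate with $c$ the
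probability density $k$ with respect to $\m$ given by $k_t=c_t\exp(-\int_{T_0}^tc_u\d u)$ for $t<T$ and
$k_T=\exp(-\int_{T_0}^Tc_u\d u)$. The objective function is
$$
J_\xi(\vartheta)=\E_\xi\Big(\int_{T_0}^T(c_tX_t)^\gamma\d t+X_T^\gamma\,\Big|\,\cF_{T_0}\Big)
=x^\gamma\,\E_\xi\Big(\int\big(e^{r(t-T_0)}V_tk_t\big)^\gamma\m(\d t)\,\Big|\,\cF_{T_0}\Big).
$$
Let $J^*_\xi$ be its essential supremum over $\cV$. The \emph{efficiency} of $\vartheta$ is
\begin{equation}\label{Mm.2}
\cE_\xi(\vartheta)=\E_\xi\,\frac{J_\xi(\vartheta)}{J^*_\xi}\in[0,1].
\end{equation}
Thus $1-\cE_\xi(\vartheta)$ is the relative version of the level $\delta$ of \cite{BP}. The loss is made up
by multiplying the endowment by $\cE_\xi(\vartheta)^{-1/\gamma}$.

\section{Known parameters}\label{sec:Kn}

We use the following result (\cite{BP}, Proposition 5.4 and Theorem 7.1), written in terms of the
remaining time $\tau$.

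\begin{theorem}\label{Th.Kn}
Let $Q=\gamma r+sf$. The equation
\begin{equation}\label{Kn.1}
h_\tau=\frac{\beta^2}{2}h_{yy}+\alpha y\,h_y+Q(y)\,h+(1-\gamma)\,h^{-\gamma/(1-\gamma)},\qquad h(0,y)=1,
\end{equation}
has a classical solution $h=h_\xi\ge1$ which is bounded for bounded $\tau$, and
$J^*_\xi=x^\gamma h_\xi(T-T_0,Y_{T_0})$. This value is attained by
$$
v^*_t=p,\qquad c^*_t=\mathbf c_\xi(T-t,Y_t),\qquad\text{where}\quad \mathbf c_\xi=h_\xi^{-1/(1-\gamma)} .
$$
\end{theorem}

We write $V^*$ and $k^*$ for the processes $V$ and $k$ of this strategy.

\begin{lemma}\label{Le.c}
There is $\epsilon\in(0,1/8]$ such that, for all $\xi,\xi'\in\Xi^+$, $\tau\ge0$ and $y\in\bbr$,
$$
\mathbf c_\xi(\tau,y)\le e^{-\tau/C},\qquad
|\mathbf c_\xi(\tau,y)-\mathbf c_{\xi'}(\tau,y)|\le Ce^{-\tau/C}\big((1+|y|)\,|\xi-\xi'|\big)^{4\epsilon}.
$$
\end{lemma}

\begin{proof}
Keeping all the wealth in the bond shows that $h_\xi\ge e^{\gamma r\tau}$, which gives the first bound.
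The optimal strategy has $v=p$ and a consumption rate adapted to $U$. Integrating out $W$ for
strategies of this kind, we get, on the time interval $[0,\tau]$,
$$
h_\xi(\tau,y)=\sup_c\,\E\int k_t^\gamma\exp\Big(\int_0^tQ_\xi(Y^\xi_u)\,\d u\Big)\m(\d t).
$$
Here $c$ is adapted to $U$, and the processes $Y^\xi$ start at $y$ and are driven by the same $U$. We have
$\int k^\gamma\d\m\le1+\tau$ and $\E|Y^\xi_u-Y^{\xi'}_u|\le C(1+|y|)|\xi-\xi'|$. Since $f$ is bounded and
Lipschitz, it follows that $|h_\xi-h_{\xi'}|\le Ce^{C\tau}(1+|y|)|\xi-\xi'|$. The same bound holds for
$|\mathbf c_\xi-\mathbf c_{\xi'}|$, because $h\ge1$. It remains to take the geometric mean of this bound,
with a small weight $4\epsilon$, and of the bound $e^{-\tau/C}$.
\end{proof}

\section{Useful definitions}\label{sec:Df}

Let $\Lambda(s,\eta)$ be the largest eigenvalue in $L^2(\bbr)$ of the operator
\begin{equation}\label{Df.1}
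H_{s,\eta}=\frac{\beta^2}{2}\frac{\d^2}{\d y^2}+sf(y)-\eta y^2 .
\end{equation}
Let $\psi=\psi_{s,\eta}>0$ be the normalized eigenfunction, and put $\psi_0=\psi_{0,\eta}$. Note that
$\Lambda(0,\eta)=\alpha/2$ and that $\psi_0$ is proportional to $e^{\alpha y^2/(2\beta^2)}$. We set
$$
\phi=\frac{\psi}{\psi_0},\qquad \lambda=\Lambda(s,\eta)-\Lambda(0,\eta),\qquad \rho=\psi^2,\qquad
\cA=\frac{\beta^2}{2}\frac{\d^2}{\d y^2}+\beta^2\frac{\psi'}{\psi}\frac{\d}{\d y}.
$$
Then
\begin{equation}\label{Df.2}
\frac{\beta^2}{2}\phi''+\alpha y\phi'+sf\phi=\lambda\phi .
\end{equation}
The diffusion with generator $\cA$ has the invariant density $\rho$. We denote its semigroup by $\cT_\tau$.

By Lemma~\ref{Le.A1}, the function $\Lambda$ is smooth and convex, $\Lambda_s>0$ and
$\Lambda_{\eta\eta}>0$. Derivatives of $\Lambda$ written without arguments are taken at $(s,\eta)$. We put
$a=\Lambda_s$, $a_0=\Lambda_s(0,\eta)$, and introduce the positive definite matrices
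$$
I_0=\begin{pmatrix}(1-\gamma)^2a_0&0\\0&\Lambda_{\eta\eta}(0,\eta)\end{pmatrix},\qquad
I=\begin{pmatrix}(1-\gamma)a+\nu^2p^2\Lambda_{ss}&\nu p\,\Lambda_{s\eta}\\
\nu p\,\Lambda_{s\eta}&\Lambda_{\eta\eta}\end{pmatrix}.
$$
For $t\ge T_0$ we define
\begin{equation}\label{Df.3}
\cI_t=T_0I_0+(t-T_0)I,\qquad \omega_t(\xi)=\frac{\nu a}{2}\,(\cI_t^{-1})_{11},\qquad
\cE^*_t(\xi)=\exp\Big(-\int_{T_0}^t\omega_u(\xi)\,\d u\Big).
\end{equation}
The last function depends on $t$ and $T_0$ only through $t/T_0$. The \emph{learning exponent} is
\begin{equation}\label{Df.4}
\kappa_d(\xi)=\frac{(1-\gamma)a}{2}(I^{-1})_{11}=\frac{a}{2(a+2\gamma s\,b_d)},\qquad
b_1=\Lambda_{ss},\quad b_2=\Lambda_{ss}-\frac{\Lambda_{s\eta}^2}{\Lambda_{\eta\eta}} .
\end{equation}
Clearly $0<\kappa_d\le1/2$. The matrix $\cI_t/t$ is a convex combination of $I_0$ and $I$. So
$t\omega_t$ is bounded and Lipschitz in $\xi$, uniformly in $t$ and $T_0$, and
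$\omega_t=\gamma\kappa_d/t+O(T_0/t^2)$. Consequently
\begin{equation}\label{Df.5}
C^{-1}(T_0/t)^{\gamma\kappa_d}\le\cE^*_t\le C\,(T_0/t)^{\gamma\kappa_d},\qquad
1/\cE^*_t\le Ct^{\gamma/2}.
\end{equation}

Next we introduce the measure which weights the paths by their utility. For $T_0\le t\le T$ put
\begin{equation}\label{Df.6}
\frac{\d\tP_\xi}{\d\P_\xi}\Big|_{\cF_t}=(V^*_t)^\gamma\,\frac{\phi(Y_t)}{\phi(Y_{T_0})}\,e^{-\lambda(t-T_0)} .
\end{equation}
By \eqref{Df.2}, this is the stochastic exponential of
$\int_{T_0}^t\big(\gamma p\sqrt{f(Y_u)}\,\d W_u+\beta(\ln\phi)'(Y_u)\,\d U_u\big)$. The integrands are
bounded by Lemma~\ref{Le.A1}. So $\tP_\xi$ is a probability measure, and it coincides with $\P_\xi$ on
$\cF_{T_0}$. We often drop the index $\xi$. Let $\wt W$ and $\wt U$ be the $\tP$-Wiener processes given by
the Girsanov theorem, and let $\wt Z_t=\int_0^t\sqrt{f(Y_u)}\,\d\wt W_u$. After the time $T_0$ the process $Y$
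has the generator $\cA$ under $\tP$, and
\begin{equation}\label{Df.7}
Z_t=(1-\gamma)pA_t+\gamma p\,(A_t-A_{T_0})+\wt Z_t .
\end{equation}
It follows that, for any strategy, the relative wealth
\begin{equation}\label{Df.8}
R_t=\frac{V_t}{V^*_t}=\exp\Big(\int_{T_0}^t(v_u-p)\,\d\wt Z_u-\frac12\int_{T_0}^t(v_u-p)^2\d A_u\Big)
\end{equation}
is a positive local $\tP$-martingale. So $\tE R_t^\gamma$ does not increase in $t$. Moreover, by the
H\"older inequality,
\begin{equation}\label{Df.9}
\tE\big(R_\tau^\gamma\,\mathbf 1_{\Omega'}\big)\le\tP(\Omega')^{1-\gamma}
\end{equation}
for every stopping time $\tau$ with values in $[T_0,T]$ and every event $\Omega'$.

Finally, we write $\zeta=\cO(b)$ if $\|\zeta\|_{L^j(\tP_\xi)}\le C_jb$ for every $j\ge1$, uniformly in
$\xi\in\Xi$ and in all the times involved. Such bounds can be multiplied, integrated in time and passed
through conditional expectations. They imply that $\tP(|\zeta|>n^{\varsigma}b)\le C_{j,\varsigma}n^{-j}$
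for all $\varsigma>0$ and $j,n\ge1$. A \emph{block} is an interval $[n,n']$ with
$T_0\le n\le n'\le\min(2n,T)$.

\section{Unknown parameters}\label{sec:Un}

\subsection{Estimation procedure}

The likelihood of the model is
$$
\frac{\d\P_\xi}{\d\P^0}\Big|_{\cF_t}=\frac{\psi_0(Y_t)}{\psi_0(Y_0)}
\exp\Big((1-\gamma)pZ_t-\frac{(1-\gamma)^2p^2}{2}A_t-\eta B_t-t\Lambda(0,\eta)\Big).
$$
We subtract the penalty $\lambda(t-T_0)$ from the exponent. For $t\ge T_0$ this gives the function
\begin{equation}\label{Un.1}
\ell_t(\xi)=(1-\gamma)pZ_t-\frac{(1-\gamma)^2p^2}{2}A_t-\eta B_t-T_0\Lambda(0,\eta)
-(t-T_0)\,\Lambda\Big(\frac{\nu p^2}{2},\eta\Big).
\end{equation}
The function $(p,\eta)\mapsto\Lambda(\nu p^2/2,\eta)$ is convex, $\Lambda_{\eta\eta}>0$, and $A_t\ge t/C$.
Therefore, on every path,
\begin{equation}\label{Un.2}
-\nabla^2\ell_t\ge C^{-1}t\,\mathrm{Id}\quad\text{and}\quad|\nabla^3\ell_t|\le Ct\quad\text{on }\Xi^+ .
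\end{equation}
Let $\wh\xi_t$ be the unique maximum point of $\ell_t$ on $\Xi^+$, and let $\wh p_t$ be its first
coordinate. Our strategy $\wh\vartheta$ is
\begin{equation}\label{Un.3}
\wh v_t=\wh p_t,\qquad \wh c_t=\mathbf c_{\wh\xi_t}(T-t,Y_t).
\end{equation}

To study it, we set
$$
N_t(\xi)=e^{\ell_t(\xi)+\varpi_t(\xi)},\qquad
\varpi_t(\xi)=\ln\frac{\psi_0(Y_{T_0})\,\psi(Y_t)}{\psi_0(Y_0)\,\psi(Y_{T_0})}.
$$
By \eqref{Df.6}, the density of $\tP_\xi$ with respect to $\P^0$ on $\cF_t$ is $(V_t^*)^\gamma N_t(\xi)$.
Lemma~\ref{Le.A1}(c) gives
\begin{equation}\label{Un.4}
\sup_{\Xi^+}|\nabla\varpi_t|\le C(1+Y_{T_0}^2+Y_t^2).
\end{equation}
Let $\e=(1,0)^\top$ and $\w=(w_1,w_2)^\top=\nabla_{s,\eta}\ln\psi$. Put
$\g=\beta\,(\nu p\,w_1',\,w_2')^\top$, and let $\g_0$ be the same function for $p=0$. We define the
$\tP$-martingale
$$
M_t=(1-\gamma)\wt Z_t\,\e+\int_0^{t\wedge T_0}\g_0(Y_u)\,\d\wt U_u+\int_{t\wedge T_0}^t\g(Y_u)\,\d\wt U_u
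$$
and, for $t\ge T_0$, the process $\overline A_t=A_t-a_0T_0-a(t-T_0)$.

\begin{proposition}\label{Pr.est}
For $\xi\in\Xi$ and $T_0\le t\le T$,
\begin{equation}\label{Un.5}
\nabla\ell_t(\xi)=M_t-\nabla\varpi_t(\xi),\qquad
-\nabla^2\ell_t(\xi)=\cI_t+(1-\gamma)^2\,\overline A_t\,\e\e^\top,
\end{equation}
\begin{equation}\label{Un.6}
\sup_{T_0\le u\le t}\big(|\overline A_u|+|M_u|+|\nabla\ell_u(\xi)|\big)=\cO(\sqrt t).
\end{equation}
Moreover, $\wh\xi_t-\xi=\cO(t^{-1/2})$ and $\wh\xi_t-\xi=\cI_t^{-1}M_t+\cO(t^{-1})$.
\end{proposition}

\begin{proof}
By \eqref{Df.7},
\begin{align*}
\partial_p\ell_t&=(1-\gamma)\wt Z_t+\nu p\int_{T_0}^t\big(f(Y_u)-a\big)\d u,\\
\partial_\eta\ell_t&=-\int_0^{T_0}\big(Y_u^2+\Lambda_\eta(0,\eta)\big)\d u
-\int_{T_0}^t\big(Y_u^2+\Lambda_\eta\big)\d u .
\end{align*}
The It\^o formula for $\w(Y)$ and Lemma~\ref{Le.A1}(c) now give the first equality in \eqref{Un.5}. The
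second one follows by differentiation, since $(1-\gamma)^2+\nu=1-\gamma$. The bound \eqref{Un.6} follows from
Lemma~\ref{Le.A2}, the Burkholder inequality and \eqref{Un.4}.

By \eqref{Un.2} we have $|\wh\xi_t-\xi|\le C|\nabla\ell_t(\xi)|/t=\cO(t^{-1/2})$. The Taylor formula then gives
$$
\nabla\ell_t(\wh\xi_t)=M_t-\cI_t(\wh\xi_t-\xi)+\cO(1).
$$
In particular, the left side is $\cO(\sqrt t)$. It vanishes unless $\wh\xi_t\in\partial\Xi^+$, and the
indicator of this event is at most $C|\wh\xi_t-\xi|=\cO(t^{-1/2})$. So the left side is $\cO(1)$, which
proves the expansion.
\end{proof}

\subsection{Minimax efficiency}

\begin{theorem}\label{Th.main}
Assume the conditions of Section~\ref{sec:Mm}, with $d=1$ or $d=2$. There is a bounded function
$\varepsilon\ge0$ on $[1,\infty)$, with $\varepsilon(T_0)\to0$ as $T_0\to\infty$, such that for all
$1\le T_0<T$
\begin{equation}\label{Un.7}
\sup_{\vartheta\in\cV}\ \frac1{|\Xi|}\int_\Xi\frac{\cE_\xi(\vartheta)}{\cE^*_T(\xi)}\,\d\xi\le1+\varepsilon(T_0)
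\qquad\text{and}\qquad
\inf_{\xi\in\Xi}\ \frac{\cE_\xi(\wh\vartheta)}{\cE^*_T(\xi)}\ge\frac1{1+\varepsilon(T_0)} .
\end{equation}
In particular, $\sup_\vartheta\inf_\xi\cE_\xi(\vartheta)/\cE^*_T(\xi)\to1$ as $T_0\to\infty$, uniformly in $T>T_0$.
\end{theorem}

\begin{proof}
Let $T_1=\max(T_0,T-\sqrt T)$. Then $T_1\ge T/4$ and $\cE^*_{T_1}/\cE^*_T\le1+CT^{-1/2}$. By
Propositions~\ref{Pr.red} and \ref{Pr.up} below and by \eqref{Df.5}, the first quantity in \eqref{Un.7} is at most
$$
(1+CT^{-1/2})(1+CT_0^{-\varsigma})+CT^{-1/2},\qquad \varsigma=(1-\gamma)/40 .
$$
For the strategy $\wh\vartheta$ and large $T$, Proposition~\ref{Pr.red} and the monotonicity of
$\tE R_t^\gamma$ give
$$
\frac{\cE_\xi(\wh\vartheta)}{\cE^*_T}\ge(1-2T^{-\epsilon})\,\frac{\tE R_T^\gamma}{\cE^*_T}-CT^{-1/2}.
$$
By Proposition~\ref{Pr.low}, the right side is at least $1-o(1)$ as $T_0\to\infty$, uniformly in $T$ and
$\xi$. It is also at least $C^{-1}$ once $T$ exceeds a constant. For the remaining values of $T$ we use
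the last bound of Proposition~\ref{Pr.red}.
\end{proof}

Together with \eqref{Df.5} this gives a nonasymptotic statement.

\begin{corollary}\label{Co.rate}
Under the same conditions, for all $1\le T_0<T$ and $\xi\in\Xi$,
$$
\cE_\xi(\wh\vartheta)\ge C^{-1}\Big(\frac{T_0}{T}\Big)^{\gamma\kappa_d(\xi)},
\qquad\text{while}\qquad
\sup_{\vartheta\in\cV}\int_\Xi\Big(\frac{T}{T_0}\Big)^{\gamma\kappa_d(\xi')}\cE_{\xi'}(\vartheta)\,\d\xi'\le C .
$$
\end{corollary}

\begin{remark}
\begin{enumerate}
\item The upper bound cannot hold at each point, since the optimal strategy for a guessed $\xi$ has
efficiency one at $\xi$. But the rectangle $\Xi$ is arbitrary. So the exponent cannot be improved
uniformly on any open set of parameters.
\item If $\alpha$ is known, the integral in \eqref{Df.3} gives
$$
\cE^*_T=\Big(1+\frac{a+2\gamma s\Lambda_{ss}}{(1-\gamma)a_0}\cdot\frac{T-T_0}{T_0}\Big)^{-\gamma\kappa_1}.
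$$
\item The estimate $\wh\xi_t$ is consistent under $\tP_\xi$, but in general not under the true law.
If $\sigma$ is constant, then $\wh p_t$ is the projection of $Z_t/(A_t-\gamma A_{T_0})$ onto an interval.
Under $\P_\xi$ this ratio tends to $(1-\gamma)p$ as $t\to\infty$.
\end{enumerate}
\end{remark}

\section{Elimination of the consumption}\label{sec:Co}

We first show that the efficiency is determined by the relative wealth \eqref{Df.8}.

\begin{proposition}\label{Pr.red}
Let $T_1=\max(T_0,T-\sqrt T)$ and $\xi\in\Xi$. For every strategy,
\begin{equation}\label{Co.1}
\cE_\xi(\vartheta)\le(1+T^{-1})\,\tE R_{T_1}^\gamma+CT^{-1}.
\end{equation}
For the strategy \eqref{Un.3}, with $\epsilon$ from Lemma~\ref{Le.c},
\begin{equation}\label{Co.2}
\cE_\xi(\wh\vartheta)\ge(1-2T^{-\epsilon})\,\tE R_{T_1}^\gamma-CT^{-1}
\qquad\text{and}\qquad\cE_\xi(\wh\vartheta)\ge C^{-1}T^{-C}.
\end{equation}
\end{proposition}

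\begin{proof}
\emph{A formula for the efficiency.} Put $\Gamma(\tau,y)=e^{-(\gamma r+\lambda)\tau}h(\tau,y)/\phi(y)$. By
\eqref{Kn.1} and \eqref{Df.2} we have $\Gamma_\tau=\cA\Gamma+(1-\gamma)\mathbf c_\xi\Gamma$. So
$$
D_t=\frac{\Gamma(T-t,Y_t)}{\Gamma(T-T_0,Y_{T_0})}\exp\Big((1-\gamma)\int_{T_0}^tc^*_u\,\d u\Big)
$$
is a local $\tP$-martingale driven by $\wt U$. It is a martingale, since for fixed $T$ it is bounded by a
multiple of $\exp(C\sup_{t\le T}|Y_t|)$. In the same way, the Feynman--Kac formula and Lemma~\ref{Le.c} give
\begin{equation}\label{Co.3}
\cT_{\tau'-\tau}\Gamma(\tau,\cdot)\le\Gamma(\tau',\cdot)\le(1+Ce^{-\tau/C})\,\cT_{\tau'-\tau}\Gamma(\tau,\cdot),
\qquad0\le\tau\le\tau'.
\end{equation}
Take $\tau=0$ here and recall that $\Gamma(0,\cdot)=1/\phi$. Lemmas~\ref{Le.A1}(a) and \ref{Le.A2}(a), and
the inequality $\cT_\tau(1/\phi)\ge1/\cT_\tau\phi$, show that for all $\tau\ge0$
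\begin{equation}\label{Co.4}
|\ln\Gamma(\tau,y)|\le C(1+|y|),\qquad\|\Gamma(\tau,\cdot)\|_{L^2(\rho)}\le C,\qquad
\int\Gamma(\tau,y)\rho(y)\,\d y\ge C^{-1}.
\end{equation}
In particular, $D_t$ and $1/D_t$ are $\cO(1)$. Using \eqref{Df.6} and $1/h=\mathbf c_\xi^{1-\gamma}$, we can
rewrite \eqref{Mm.2} as
\begin{equation}\label{Co.5}
\cE_\xi(\vartheta)=\tE\int D_t\,R_t^\gamma\,k_t^\gamma\,(k^*_t)^{1-\gamma}\,\m(\d t).
\end{equation}
For $\wh\vartheta$ we have $\wh k_T\ge C^{-1}$ and $k_T^*\ge C^{-1}$ by Lemma~\ref{Le.c}, and
$\tE\ln R_T\ge-C\ln T$ by Proposition~\ref{Pr.est}. Keeping only the atom at $T$ and applying the Jensen
inequality, we get the second bound in \eqref{Co.2}. In the other two bounds we may assume that $T$ is large.

\emph{The variable $D_{T_1}$ is close to one.} Let $\Omega_1=\{|Y_{T_0}|+|Y_{T_1}|\le T^{1/8}\}$. Then
$\tP(\Omega_1^c)\le C_jT^{-j}$ for all $j$. We claim that
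\begin{equation}\label{Co.6}
|D_{T_1}-1|\le T^{-1}\quad\text{on }\Omega_1 .
\end{equation}
This is trivial if $T_1=T_0$. Otherwise take $\tau=\sqrt T/2$. By \eqref{Co.3}, \eqref{Co.4} and
Lemma~\ref{Le.A1}(d),
$$
\Gamma(\tau',y)=\big(1+O(e^{-\sqrt T/C})\big)\int\Gamma(\tau,z)\rho(z)\,\d z
\qquad\text{for }\tau'\ge\sqrt T,\ |y|\le T^{1/8}.
$$
Since also $\int_{T_0}^{T_1}c^*_t\,\d t\le Ce^{-\sqrt T/C}$, the claim follows.

\emph{Proof of \eqref{Co.1}.} If $L$ is a positive local martingale, then so is
$L_t\exp(-\int_{T_0}^tc_u\d u)+\int_{T_0}^tL_uk_u\,\d u$. Therefore
$$
\tE\Big(\int_{[t,T]}L_uk_u\,\m(\d u)\,\Big|\,\cF_t\Big)\le L_t .
$$
We apply this to the pairs $(DR,k)$ and $(D,k^*)$. Note that $DR$ is a local martingale, because $D$ and $R$
are orthogonal. The integrand in \eqref{Co.5} equals $(D_tR_tk_t)^\gamma(D_tk^*_t)^{1-\gamma}$. By the H\"older
inequality, the interval $[T_0,T_1)$ contributes at most
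$(\tE\int_{T_0}^{T_1}D_tc^*_t\,\d t)^{1-\gamma}\le C/T$, and the interval $[T_1,T]$ contributes at most
$\tE(D_{T_1}R_{T_1}^\gamma)$. On $\Omega_1$ we use \eqref{Co.6}. On its complement we have
$$
\tE\big(D_{T_1}R_{T_1}^\gamma\mathbf 1_{\Omega_1^c}\big)\le
\big(\tE\,D_{T_1}\mathbf 1_{\Omega_1^c}\big)^{1-\gamma}\le C/T .
$$

\emph{Proof of the first bound in \eqref{Co.2}.} Put
$$
\zeta_1=\sup_{T_1\le t\le T}\Big|\ln\frac{R_t}{R_{T_1}}\Big|,\qquad
\zeta_2=\int_{T_0}^T|\wh c_t-c^*_t|\,\d t+\int_{T_0}^{T_1}c^*_t\,\d t .
$$
Proposition~\ref{Pr.est} and Lemma~\ref{Le.c} give $\zeta_1=\cO(T^{-1/4})$ and $\zeta_2=\cO(T^{-2\epsilon})$.
Let $\overline k$ be the density associated with $\max(\wh c,c^*)$. Then
$\min(\wh k_t,k^*_t)\ge\overline k_t-|\wh c_t-c^*_t|\mathbf 1_{\{t<T\}}$, and so
$\int_{[T_1,T]}\min(\wh k,k^*)\,\d\m\ge1-\zeta_2$. Since $D$ is a martingale, we may replace $D_t$ by $D_T$ in
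\eqref{Co.5}. We obtain
$$
\cE_\xi(\wh\vartheta)\ge\tE\big(D_{T_1}R_{T_1}^\gamma(1-\zeta)^+\big),\qquad
\zeta=\tE\Big(\frac{D_T}{D_{T_1}}(\zeta_1+\zeta_2)\,\Big|\,\cF_{T_1}\Big)=\cO(T^{-2\epsilon}).
$$
Outside an event of probability at most $C_jT^{-j}$ we have $D_{T_1}(1-\zeta)\ge1-2T^{-\epsilon}$. It remains to
apply \eqref{Df.9} to this event.
\end{proof}

\section{Upper bound}\label{sec:Up}

\begin{proposition}\label{Pr.up}
Let $\varsigma=(1-\gamma)/40$. For every strategy and every $t\in[T_0,T]$,
$$
\Phi(t):=\frac1{|\Xi|}\int_\Xi\frac{\tE_\xi R_t^\gamma}{\cE^*_t(\xi)}\,\d\xi\le1+CT_0^{-\varsigma}.
$$
\end{proposition}

\begin{proof}
For $\Omega'\in\cF_t$ we have
$\tE_\xi(R_t^\gamma\mathbf 1_{\Omega'})=\E^0(V_t^\gamma N_t(\xi)\mathbf 1_{\Omega'})$. Thus
$$
\Phi(t)=\E^0G_t,\qquad G_t=\frac{V_t^\gamma}{|\Xi|}\int_\Xi\frac{N_t(\xi)}{\cE^*_t(\xi)}\,\d\xi .
$$
Note that
$$
N_t=N_{T_0}\,(V^*_t)^{1-\gamma}\,\frac{\psi(Y_t)}{\psi(Y_{T_0})}
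\exp\int_{T_0}^t\big(sf(Y_u)-\eta Y_u^2-\Lambda\big)\d u .
$$
Under $\P^0$ the processes $Z$ and $Y$ are orthogonal martingales, and the It\^o formula gives
$$
\frac{\d(V_t^\gamma N_t)}{V_t^\gamma N_t}=\big(\gamma v_t+(1-\gamma)p\big)\d Z_t
+\frac{\psi'}{\psi}(Y_t)\,\d Y_t-\frac\nu2(v_t-p)^2\,\d A_t .
$$
Let $\Pi_t$ be the probability measure on $\Xi$ with density proportional to $N_t/\cE^*_t$. We integrate over
$\xi$, using localization and the stochastic Fubini theorem. Since
$\int(v_t-p)^2\d\Pi_t\ge\Var_{\Pi_t}(p)$, the drift of $G$ is at most $G_t\Psi_t$, where
$$
\Psi_t=\int_\Xi\omega_t\,\d\Pi_t-\frac\nu2f(Y_t)\Var_{\Pi_t}(p).
$$
This process depends neither on the strategy nor on $\xi$. On a block $[n,n']$ the process
$G_t\exp(-\int_n^t\Psi_u\d u)$ is a positive $\P^0$-supermartingale. Take $C_0$ from Lemma~\ref{Le.Lap} below and
let $\Omega'=\{\int_n^{n'}\Psi_u\,\d u>C_0n^{-1/4}\}$. By \eqref{Df.5} and \eqref{Df.9},
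$$
\Phi(n')\le e^{C_0n^{-1/4}}\Phi(n)+\E^0(G_{n'}\mathbf 1_{\Omega'})
\le e^{C_0n^{-1/4}}\Phi(n)+Cn^{\gamma/2}\int_\Xi\tP_\xi(\Omega')^{1-\gamma}\,\d\xi .
$$
The points within the distance $n^{2\varsigma-1/2}$ from $\partial\Xi$ form a set of measure
$O(n^{2\varsigma-1/2})$. To the other points we apply Lemma~\ref{Le.Lap}. Since
$\gamma/2+2\varsigma-1/2=-18\varsigma$, we get
$$
\Phi(n')\le e^{C_0n^{-1/4}}\Phi(n)+Cn^{-\varsigma}.
$$
It remains to iterate this inequality along $n=2^iT_0$, starting from $\Phi(T_0)=1$.
\end{proof}

\begin{lemma}\label{Le.Lap}
There is a constant $C_0$ such that, for every block $[n,n']$, every $\xi\in\Xi$ with
$\mathrm{dist}(\xi,\partial\Xi)\ge n^{2\varsigma-1/2}$ and every $j\ge1$,
$$
\tP_\xi\Big(\int_n^{n'}\Psi_u\,\d u>C_0n^{-1/4}\Big)\le C_jn^{-j}.
$$
\end{lemma}

\begin{proof}
We may assume that $n$ is large. By \eqref{Un.6} and Lemma~\ref{Le.A2}(a), it suffices to work on the event where
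$$
\sup_{t\le n'}|Y_t|\le n^{\varsigma},\qquad
\sup_{n\le t\le n'}\big(|\overline A_t|+|\nabla\ell_t(\xi)|\big)\le n^{1/2+\varsigma}.
$$
Fix $t\in[n,n']$. If $\xi'$ has the law $\Pi_t$, then $z=\sqrt n(\xi'-\xi)$ has a density proportional to
$e^{\varphi(z)}$ on a set which contains the ball $|z|\le n^{2\varsigma}$. Here $\varphi(z)$ is the increment of
$\ell_t+\varpi_t-\ln\cE^*_t$ from $\xi$ to $\xi+z/\sqrt n$. We compare it with
$$
\varphi_0(z)=\frac{z^\top\nabla\ell_t(\xi)}{\sqrt n}-\frac{z^\top\cI_tz}{2n}.
$$
By \eqref{Un.4} and the Lipschitz property of $t\omega_t$, the function $\varpi_t-\ln\cE^*_t$ has the Lipschitz
constant $O(n^{2\varsigma})$. So \eqref{Un.2} and \eqref{Un.5} give, in the ball,
$$
|\varphi(z)-\varphi_0(z)|\le Cn^{-1/2}\big(|z|^3+n^{\varsigma}|z|^2+n^{2\varsigma}|z|\big)\le Cn^{6\varsigma-1/2}.
$$
Outside the ball, \eqref{Un.2} shows that both functions are at most
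$Cn^{\varsigma}|z|-|z|^2/C\le-|z|^2/(2C)$. Moreover, $\int_{\bbr^d}e^{\varphi_0}\d z\ge C^{-1}$.

The Gaussian law with density proportional to $e^{\varphi_0}$ has the covariance $n\cI_t^{-1}$ and a mean of the
order $O(n^{\varsigma})$. By the bounds above, the first and second moments of $z$ differ from the Gaussian ones by
$O(n^{8\varsigma-1/2})$ and $O(n^{10\varsigma-1/2})$ respectively. Since $10\varsigma\le1/4$, we obtain
$$
\Var_{\Pi_t}(p)=(\cI_t^{-1})_{11}+O(n^{-5/4}),\qquad\int_\Xi\omega_t\,\d\Pi_t=\omega_t(\xi)+O(n^{-5/4}).
$$
In view of \eqref{Df.3}, this implies
$$
\int_n^{n'}\Psi_t\,\d t=-\frac\nu2\int_n^{n'}(\cI_t^{-1})_{11}\,\d\overline A_t+O(n^{-1/4}).
$$
Integration by parts shows that the last integral is $O(n^{\varsigma-1/2})$.
\end{proof}

\section{Lower bound}\label{sec:Lo}

\begin{proposition}\label{Pr.low}
Let $v_t=\wh p_t$. Then $\tE_\xi R_T^\gamma\ge C^{-1}\cE^*_T(\xi)$ for all $1\le T_0<T$ and $\xi\in\Xi$. Moreover,
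$$
\liminf_{T_0\to\infty}\ \inf_{T>T_0}\ \inf_{\xi\in\Xi}\ \frac{\tE_\xi R_T^\gamma}{\cE^*_T(\xi)}\ge1 .
$$
\end{proposition}

\begin{proof}
We construct a process $F$ which is almost a martingale and ends at $R_T^\gamma/\cE^*_T$.

\emph{Construction.} For $t\ge T_0$ we have $\d\langle M\rangle_t=\Sigma(Y_t)\,\d t$, where
$\Sigma=(1-\gamma)^2f\,\e\e^\top+\g\g^\top$. By Lemma~\ref{Le.A1}(c),
$I=(1-\gamma)a\,\e\e^\top+\int\g\g^\top\rho\,\d y$. Therefore
$$
\overline\Sigma:=\int\Sigma\rho\,\d y=I-\nu a\,\e\e^\top\qquad\text{and}\qquad(1-\gamma)I\le\overline\Sigma\le I .
$$
Put
$$
K_t=\cI_T^{-1}+\int_t^T\cI_u^{-1}\,\overline\Sigma\,\cI_u^{-1}\,\d u,\qquad\Theta_t=K_t^{-1}-\cI_t .
$$
The derivative of $\cI_t^{-1}$ is $-\cI_t^{-1}I\,\cI_t^{-1}$. It follows that
$(1-\gamma)\cI_t^{-1}\le K_t\le\cI_t^{-1}$. So $0\le\Theta_t\le\frac{\gamma}{1-\gamma}\cI_t$, and $\Theta_T=0$. We set
$$
\z_t=\cI_t^{-1}M_t,\qquad\q_t=\cI_t^{-1}\Theta_t\z_t,\qquad
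F_t=\frac{R_t^\gamma}{\cE^*_t}\cdot\frac{\exp(-\frac12\z_t^\top\Theta_t\z_t)}{\sqrt{\det(K_t\cI_t)}} .
$$
Then $F_T=R_T^\gamma/\cE^*_T$ and $F_t\le C\sqrt t\,R_t^\gamma$.

\emph{The drift of $F$.} We omit the index $t$ and write a dot for the time derivative. Direct differentiation gives
$\d\z=-\cI^{-1}I\z\,\d t+\cI^{-1}\d M$ and
$$
\z^\top\dot\Theta\z=(\z+\q)^\top\overline\Sigma(\z+\q)-\z^\top I\z,\qquad
\frac{\d}{\d t}\ln\det(K\cI)=2\omega-\tr\big(\cI^{-1}\Theta\,\cI^{-1}\overline\Sigma\big).
$$
Also $\d\langle\wt Z,M\rangle=(1-\gamma)f(Y)\,\e\,\d t$. With $\overline p=\wh p-p$, the It\^o formula yields
$$
\d F=F\big(\Delta\,\d t+\gamma\overline p\,\d\wt Z-\q^\top\d M\big),
$$
where
\begin{equation}\label{Lo.1}
\Delta=\frac\nu2\Big(a\,z_1(z_1+2q_1)-f(Y)\,\overline p\,(\overline p+2q_1)\Big)
+\frac12\tr\Big(\big(\q\q^\top-\cI^{-1}\Theta\,\cI^{-1}\big)\big(\Sigma(Y)-\overline\Sigma\big)\Big)
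\end{equation}
and $z_1$, $q_1$ are the first coordinates of $\z$, $\q$.

Consider a block $[n,n']$. On it $\z$ and $\q$ are $\cO(n^{-1/2})$, and $\overline p-z_1=\cO(n^{-1})$ by
Proposition~\ref{Pr.est}. So replacing $\overline p$ by $z_1$ in \eqref{Lo.1} changes $\Delta$ by $\cO(n^{-3/2})$.
After this replacement, $\Delta$ is a finite sum of terms $\theta_t\chi(Y_t)$, where $\chi$ is $f-a$ or an entry of
$\Sigma-\overline\Sigma$. Thus $\int\chi\rho\,\d y=0$ and $|\chi(y)|\le C(1+y^2)$. Each coefficient $\theta_t$ has the
form $b(t)$ or $b(t)M^i_tM^l_t/n$, with a nonrandom function $b$ such that $|b|\le C/n$ and $|\dot b|\le C/n^2$.
Lemma~\ref{Le.A2}(c) now gives
\begin{equation}\label{Lo.2}
\sup_{n\le t\le n'}\Big|\int_n^t\Delta_u\,\d u\Big|=\cO(n^{-1/2}).
\end{equation}

\emph{Iteration.} Let $\tau$ be the first time in $[n,n']$ at which $|\int_n^t\Delta_u\d u|=n^{-1/4}$, and let $\tau=n'$
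if there is no such time. The process $F_t\exp(-\int_n^t\Delta_u\d u)$, stopped at $\tau$, is a local martingale
dominated by $C\sqrt n\,R^\gamma_{t\wedge\tau}$. Its values at stopping times are therefore bounded in
$L^{1/\gamma}$, so it is a martingale. By \eqref{Df.9} and \eqref{Lo.2},
$$
e^{-n^{-1/4}}\,\tE F_n\le\tE F_\tau\le\tE F_{n'}+C\sqrt n\,\tP(\tau<n')^{1-\gamma}\le\tE F_{n'}+C_jn^{-j}.
$$
Iterating over successive blocks, we get
\begin{equation}\label{Lo.3}
\tE F_T\ge e^{-Cn^{-1/4}}\,\tE F_n-C_jn^{-j}\qquad\text{for all }n\in[T_0,T],\ j\ge1 .
\end{equation}

\emph{Large $T_0$.} Put $\zeta=\cI_{T_0}^{-1/2}M_{T_0}$ and
$\mathbf B=\cI_{T_0}^{-1/2}\Theta_{T_0}\cI_{T_0}^{-1/2}$. Then $0\le\mathbf B\le\frac{\gamma}{1-\gamma}\mathrm{Id}$ and
$$
F_{T_0}=\sqrt{\det(\mathrm{Id}+\mathbf B)}\;e^{-\frac12\zeta^\top\mathbf B\zeta}.
$$
For a standard Gaussian vector $\zeta$ the mean of this expression equals one. By Lemmas~\ref{Le.A1}(c) and
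\ref{Le.A2}(b), $\langle M\rangle_{T_0}=T_0I_0+\cO(\sqrt{T_0})$. By the central limit theorem for continuous
martingales, $\zeta$ converges in law to a standard Gaussian vector along every sequence of triples $(T_0,T,\xi)$
with $T_0\to\infty$. Since $\mathbf B$ stays in a compact set, $\tE F_{T_0}\to1$ uniformly in $T$ and $\xi$. Now
\eqref{Lo.3} with $n=T_0$ gives the second assertion.

\emph{Bounded $T_0$.} We have $\tE\ln R_n\ge-C\ln n$ and $\tE\,\z_n^\top\Theta_n\z_n\le C$. By the Jensen inequality,
$\tE F_n\ge C_1^{-1}n^{-C_1}$ for some constant $C_1$ and all $n\in[T_0,T]$. Take $j>C_1$. Then there is a constant
$n_1$ such that the right side of \eqref{Lo.3} is at least $C^{-1}n^{-C_1}$ for $n\ge n_1$. If $T>n_1$, we take
$n=\max(T_0,n_1)$. If $T\le n_1$, we use the Jensen bound at $n=T$. In both cases
$\tE F_T\ge C^{-1}T_0^{-C_1}$. Together with the second assertion, this proves the first one.
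\end{proof}

\section{Properties of the exponent}\label{sec:Ex}

\subsection{The role of the factor and of its drift}

\begin{theorem}\label{Th.exp}
Assume the conditions of Section~\ref{sec:Mm}.
\begin{enumerate}
\item[(a)] If $\sigma$ is constant or $\mu=r$, then $\kappa_1=\kappa_2=1/2$. In all other cases
$0<\kappa_1\le\kappa_2<1/2$.
\item[(b)] If $\mu\ne r$ and $\sigma$ is even, nonconstant and monotone on $[0,\infty)$, then $\kappa_1<\kappa_2$.
\item[(c)] For any $\gamma$, $r$, $\beta$ and any $\varepsilon>0$ there are $\sigma$, $\mu$ and $\alpha$ for which
$\kappa_1<\varepsilon$ and $\kappa_2>1/2-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\sigma$ is constant, then $\Lambda(s,\eta)=sf+\Lambda(0,\eta)$, so $b_1=b_2=0$. Otherwise $\nabla^2\Lambda$ is
positive definite by Lemma~\ref{Le.A1}(c), so $0<b_2\le b_1$. Now apply \eqref{Df.4}.

(b) We have to show that $\Lambda_{s\eta}=\beta^2\int w_1'w_2'\rho\,\d y\ne0$. The density $\rho$ is even. So the functions
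$w_i'$, which are given by \eqref{A.1}, are odd. On $(0,\infty)$ the integrand in \eqref{A.1} has zero integral and
changes its sign once. Therefore each $w_i'$ keeps its sign there. Moreover, $w_2'$ has no zeros in $(0,\infty)$, and
$w_1'$ is not identically zero.

(c) Take $\sigma_n=f_n^{-1/2}$, where $f_n(y)=1+ny^2/(n+y^2)$. These volatilities satisfy our conditions, and $f_n$
increases to $f_\infty=1+y^2$. We mark the corresponding objects by the index $n\le\infty$. In the domain
$\{0<s<\eta\}$ the operator $H^\infty$ is a harmonic oscillator, and
$$
\Lambda^\infty(s,\eta)=s-\beta\sqrt{(\eta-s)/2}.
$$
The variational principle gives
$$
\langle\psi^\infty,H^n\psi^\infty\rangle\le\Lambda^n\le\langle\psi^n,H^\infty\psi^n\rangle\le\Lambda^\infty,
$$
and the left side tends to $\Lambda^\infty$. So $\Lambda^n\uparrow\Lambda^\infty$. Since $H^\infty$ has a spectral gap,
$\psi^n\to\psi^\infty$ in the form norm of $H^\infty$, and hence in $L^2((1+y^2)\d y)$. In particular,
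$a^n\to\Lambda^\infty_s$.

For a smooth function $w$ with compact support, Lemma~\ref{Le.A1}(c) and integration by parts give
$$
\Lambda^n_{ss}\ge\beta^2\int\big(2(w_1^n)'w'-w'^2\big)\rho^n\,\d y
=\int\big(4(f_n-a^n)\,w-\beta^2w'^2\big)\rho^n\,\d y .
$$
Let $n\to\infty$, and then let $w$ run through smooth truncations of the quadratic polynomial
$\partial_s\ln\psi^\infty$. We obtain $\liminf_n\Lambda^n_{ss}\ge\Lambda^\infty_{ss}$ at every point of the domain.

On the other hand, $b_2^n$ is the minimum of the quadratic form $\nabla^2\Lambda^n$ over the vectors $(1,z)$. So
$0\le b^n_2\le(\partial_s+\partial_\eta)^2\Lambda^n$. The right side converges in the sense of distributions to
$(\partial_s+\partial_\eta)^2\Lambda^\infty=0$. Being nonnegative, it converges to zero locally in $L^1$, and so almost
everywhere along a subsequence. Finally, $s\Lambda^\infty_{ss}/\Lambda^\infty_s\to\infty$ as $(s,\eta)\to(1,1)$ within the
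domain. We choose a point of convergence sufficiently close to $(1,1)$, and then a large $n$ from the subsequence.
\end{proof}

\begin{remark}
For a small risk premium the role of $\alpha$ can be seen explicitly. Let $f_{[i]}$ be the coefficients of $\sigma^{-2}$ in the
orthonormal Hermite basis of the stationary law of $Y$. At $s=0$ the $i$th polynomial is an eigenfunction of $\cA$ with the
eigenvalue $-i|\alpha|$, and the centered function $y^2$ is a multiple of the second one. By Lemma~\ref{Le.A1}(c), as $\mu\to r$,
$$
\kappa_1=\frac12-\frac{\gamma^2(\mu-r)^2}{(1-\gamma)|\alpha|f_{[0]}}\sum_{i\ge1}\frac{f_{[i]}^2}{i}+O\big((\mu-r)^4\big).
$$
The exponent $\kappa_2$ has the same expansion with the term $i=2$ removed.
\end{remark}

\subsection{Two comparisons}

We first consider the strategy of \cite{BP}, in which the estimate of $\mu$ is not updated after $T_0$.

\begin{proposition}\label{Pr.frozen}
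Let $\wh\mu=T_0^{-1}\int_0^{T_0}\d S(u)/S(u)$ and $v_t=(\wh\mu-r)/(1-\gamma)$. Then, for any consumption rate and
any $\xi\in\Xi$, we have $\cE_\xi(\vartheta)\le C\sqrt{T_0/T}$.
\end{proposition}

\begin{proof}
Under $\P_\xi$ and given $Y$, the error $\wh\mu-\mu$ is centered Gaussian, with variance at least $1/(CT_0)$. The measures
$\tP$ and $\P_\xi$ coincide on $\cF_{T_0}$. So, by \eqref{Df.8},
$$
\tE R_t^\gamma\le\E_\xi\exp\big(-(t-T_0)(\wh\mu-\mu)^2/C\big)\le C\sqrt{T_0/t}\,.
$$
It remains to apply \eqref{Co.1}.
\end{proof}

The next bound shows that an exponent below $1/2$ cannot come from a guarantee which holds separately for each path of the
factor. Its proof uses the integral of the maximized likelihood, as in \cite{Sh}.

\begin{proposition}\label{Pr.cond}
Fix $T_0$ and $\alpha$. There is a constant $C(T_0)$ such that, for every $T>T_0$ and every strategy,
$$
\int_{p_1}^{p_2}\frac{\E_\xi(V_T^\gamma\mid Y)}{\E_\xi((V^*_T)^\gamma\mid Y)}\,\d p\le C(T_0)\,T^{-\gamma/2}\qquad\text{a.s.}
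$$
\end{proposition}

\begin{proof}
Put $L(p)=\exp(pZ_T-p^2A_T/2)$ and $L^*=\max_{[p_1,p_2]}L$. The ratio under the integral equals
$e^{sA_{T_0}}\E^0(V_T^\gamma L(p)^{1-\gamma}\mid Y)$. Since $(\ln L)''=-A_T$, we have
$\int_{p_1}^{p_2}L^{1-\gamma}\d p\le CT^{-1/2}(L^*)^{1-\gamma}$. Moreover,
$$
\E^0(V_T\mid Y)\le1,\qquad\E^0(L^*\mid Y)=1+(p_2-p_1)\sqrt{A_T/(2\pi)}\,.
$$
The H\"older inequality completes the proof.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Properties of the principal eigenfunction}

We use the following standard facts (see \cite{Ka}, Chapter VII, and \cite{RS}, Chapters XII and XIII). For $s\in\bbr$ and
$\eta>0$ the operator \eqref{Df.1} is self-adjoint on $\mathcal D=\{\psi\in H^2(\bbr):y^2\psi\in L^2(\bbr)\}$ and has a compact
resolvent. Its eigenvalues are continuous in $(s,\eta)$. The largest one is simple and has a strictly positive eigenfunction.
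The operator is affine in $(s,\eta)$. So, by the implicit function theorem, the map
$(s,\eta)\mapsto(\Lambda,\psi)\in\bbr\times\mathcal D$ is smooth.

\begin{lemma}\label{Le.A1}
The following holds uniformly for $(s,\eta)$ in compact subsets of $\bbr\times(0,\infty)$.
\begin{enumerate}
\item[(a)] We have $|(\ln\phi)'|\le C$ and $|\ln\phi(y)|\le C(1+|y|)$. In particular, the drift of $\cA$ differs from
$\alpha y$ by a bounded function.
\item[(b)] Let $\chi$ be continuous, with $|\chi(y)|\le C(1+y^2)$ and $\int\chi\rho\,\d y=0$. Then the function $w$ given by
\begin{equation}\label{A.1}
w(0)=0,\qquad w'(y)=\frac{2}{\beta^2\rho(y)}\int_y^\infty\chi(z)\rho(z)\,\d z
\end{equation}
solves $\cA w=-\chi$, and $|w'(y)|\le C(1+|y|)$.
\item[(c)] Let $\mathbf f(y)=(f(y),-y^2)^\top$ and $\w=\nabla_{s,\eta}\ln\psi$. Then $\cA\w=\nabla\Lambda-\mathbf f$, the derivative
$\w'$ is given by \eqref{A.1} with $\chi=\mathbf f-\nabla\Lambda$, and $|\w(y)|\le C(1+y^2)$. Moreover,
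$$
\nabla\Lambda=\int\mathbf f\rho\,\d y,\qquad\nabla^2\Lambda=\beta^2\int\w'(\w')^\top\rho\,\d y .
$$
We always have $\Lambda_{\eta\eta}>0$. If $\sigma$ is not constant, then $\nabla^2\Lambda$ is positive definite.
\item[(d)] For $\tau\ge1$ and $w\in L^2(\rho)$,
$$
\Big|\cT_\tau w(y)-\int w\rho\,\d z\Big|\le Ce^{Cy^2-\tau/C}\,\|w\|_{L^2(\rho)} .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y^y$ be the Ornstein--Uhlenbeck process started at $y$, and let
$g_\tau(y)=\E\exp(s\int_0^\tau f(Y^y_u)\,\d u)$. Since $Y^y_u-Y^z_u=(y-z)e^{\alpha u}$, the function $\ln g_\tau$ has the
Lipschitz constant $|s|\sup|f'|/|\alpha|$. By the Girsanov and Feynman--Kac formulas,
$e^{-\lambda\tau}\psi_0g_\tau=e^{\tau(H-\Lambda)}\psi_0$. As $\tau\to\infty$, this converges in $L^2$ to
$\langle\psi_0,\psi\rangle\psi$. So $\ln\phi$ has the same Lipschitz constant. The value $\ln\phi(0)$ is bounded, being
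continuous in $(s,\eta)$.

(b) The equation follows from $\cA w=\frac{\beta^2}{2\rho}(\rho w')'$. By (a), there is a constant $y_*\ge1$ such that
$\rho(z)/\rho(y)\le e^{-y(z-y)/C}$ for $z\ge y\ge y_*$. This gives the bound for $y\ge y_*$. For $y\le-y_*$ we write the integral in
\eqref{A.1} as $-\int_{-\infty}^y\chi\rho\,\d z$ and argue in the same way. On $[-y_*,y_*]$ the density $\rho$ is bounded from below.

(c) Let $\dot\psi=\nabla_{s,\eta}\psi$. Differentiating $H\psi=\Lambda\psi$, we get
$(H-\Lambda)\dot\psi=(\nabla\Lambda-\mathbf f)\psi$. This is the equation for $\w$, and its scalar product with $\psi$ gives the
formula for $\nabla\Lambda$. The function $\rho\w'=\dot\psi'\psi-\dot\psi\psi'$ vanishes at infinity, because $\psi$ and $\dot\psi$ belong to
$H^2$. So $\w'$ is given by \eqref{A.1}. The bound for $\w$ follows from (b) and the continuity of $\w(0)$ in $(s,\eta)$.
Differentiating $\nabla\Lambda=\int\mathbf f\psi^2\d y$ and using $\langle\psi,\dot\psi\rangle=0$, we obtain
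$$
\nabla^2\Lambda=2\int(\mathbf f-\nabla\Lambda)\w^\top\rho\,\d y=-2\int(\cA\w)\w^\top\rho\,\d y
=\beta^2\int\w'(\w')^\top\rho\,\d y .
$$
If this form vanishes on a vector $(z_1,z_2)$, then $z_1w_1+z_2w_2$ is constant, and so is $z_1f-z_2y^2$. Since $f$ is bounded, this
forces $z_2=0$. It also forces $z_1=0$, unless $f$ is constant.

(d) We have $\cT_\tau w=\psi^{-1}e^{\tau(H-\Lambda)}(\psi w)$. On the orthogonal complement of $\psi$, the operator
$e^{(\tau-1)(H-\Lambda)}$ has norm at most $Ce^{-\tau/C}$, because the spectral gap is continuous and positive. The kernel of
$e^{H-\Lambda}$ is bounded by a multiple of the heat kernel, so this operator maps $L^2$ into $L^\infty$ with norm at most $C$.
Finally, $1/\psi(y)\le Ce^{Cy^2}$ by (a).
\end{proof}

\subsection{Properties of the factor under the weighted measure}

\begin{lemma}\label{Le.A2}
Let $\chi$ be a continuous function with $|\chi(y)|\le C(1+y^2)$.
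\begin{enumerate}
\item[(a)] We have $e^{|Y_t|}=\cO(1)$ and $\cT_\tau e^{j|\cdot|}(y)\le C_je^{j|y|}$. For every $\varsigma>0$ and $t\ge1$,
$\sup_{u\le t}|Y_u|=\cO(t^\varsigma)$.
\item[(b)] If $\int\chi\psi_0^2\,\d y=0$, then $\int_0^{T_0}\chi(Y_u)\,\d u=\cO(\sqrt{T_0})$. If $\int\chi\rho\,\d y=0$, then
$$
\sup_{T_0\le t'\le t}\Big|\int_{T_0}^{t'}\chi(Y_u)\,\d u\Big|=\cO(\sqrt t).
$$
\item[(c)] Let $\int\chi\rho\,\d y=0$, and let $\theta$ be an It\^o process on a block $[n,n']$ with $\sup_t|\theta_t|=\cO(n^{-1})$.
Suppose that at each time its drift coefficient is $\cO(n^{-2})$ and its diffusion coefficients are $\cO(n^{-3/2})$. Then
$$
\sup_{n\le t\le n'}\Big|\int_n^t\theta_u\chi(Y_u)\,\d u\Big|=\cO(n^{-1/2}).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{Le.A1}(a) and the variation of constants formula,
$$
\Big|Y_t-Y_0e^{\alpha t}-\beta\int_0^te^{\alpha(t-u)}\,\d\wt U_u\Big|\le C .
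$$
The same holds for the diffusion with generator $\cA$ and any initial point. This gives the exponential moments. It also shows that
the supremum of $|Y|$ over any unit interval is $\cO(1)$. So $\tE\sup_{u\le t}|Y_u|^j\le C_jt$ for all $j$, which gives the last bound.

(b) Let $w$ be given by \eqref{A.1}. By the It\^o formula,
$$
\int_{T_0}^{t'}\chi(Y_u)\,\d u=w(Y_{T_0})-w(Y_{t'})+\beta\int_{T_0}^{t'}w'(Y_u)\,\d\wt U_u .
$$
We apply (a), Lemma~\ref{Le.A1}(b) and the Burkholder inequality. On $[0,T_0]$ the argument is the same, with $s=0$.

(c) With the same function $w$,
$$
\int_n^t\theta_u\chi(Y_u)\,\d u=-\big[\theta_uw(Y_u)\big]_n^t+\beta\int_n^t\theta_uw'(Y_u)\,\d\wt U_u
+\int_n^tw(Y_u)\,\d\theta_u+\int_n^t\d\langle\theta,w(Y)\rangle_u .
$$
By (a) and the Burkholder and Minkowski inequalities, the supremum over $t$ of each of the four terms is $\cO(n^{-1/2})$.
\end{proof}

\end{document}
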